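\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\title[The $V$-cycle for KKT systems]
{The $V$-cycle with commuting smoothers for Karush-Kuhn-Tucker systems
of Poisson control: one smoothing step suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that symmetric all-at-once $V$-cycles for the distributed Poisson
control problem converge uniformly in the mesh size and the regularization
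parameter, for every number $m\geq1$ of smoothing steps and on every Lipschitz
polygon or polyhedron. Neither small damping nor a fine coarsest mesh is needed.
The smoothers are those of Brenner, Liu and Sung, modified to use the same inner
product (consistent or lumped) as the zero order term, with the inner
reaction-diffusion solve either exact or omitted. With the consistent inner
product and exact solves, the convergence factor is $O(m^{-1})$ on convex domains.
For this variant and fixed $m$, uniform convergence persists under sufficiently
accurate inner solves of linear cost. We also show that no fixed $m$ works for
all the smoothers admitted by the original hypotheses.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Consider a bounded Lipschitz polygon or polyhedron $\Omega\subset\mathbb{R}^d$
($d=2,3$), which need not be convex, a target $y_d\in L_2(\Omega)$ and a parameter
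$\beta>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm
of $L_2(\Omega)$. The distributed Poisson control problem asks for the minimizer
$(\bar y,\bar u)\in H^1_0(\Omega)\times L_2(\Omega)$ of
\begin{equation}\label{eq:OCP}
 \tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2\qquad\text{subject to}\quad-\Delta y=u.
\end{equation}
The adjoint state is $\bar p=-\beta\bar u$ (cf. \cite{Tr}). As in \cite{BLS}, we
pass to $p=\beta^{-1/4}\bar p$ and $y=\beta^{1/4}\bar y$, which solve the
Karush-Kuhn-Tucker system
\begin{subequations}\label{eq:KKT}
\begin{alignat}{2}
 \beta^{\frac12}(\nabla p,\nabla q)-(y,q)&=-\beta^{\frac14}(y_d,q)
   &\qquad&\forall\,q\in H^1_0(\Omega),\\
 -(p,z)-\beta^{\frac12}(\nabla y,\nabla z)&=0&\qquad&\forall\,z\in H^1_0(\Omega).
\end{alignat}
\end{subequations}

Brenner, Liu and Sung \cite{BLS} constructed multigrid methods for the $P_1$
discretization of \eqref{eq:KKT}, with smoothers that contain a reaction-diffusion
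solve. Their main result \cite[Theorem~5.5]{BLS} concerns the $W$-cycle on a
convex domain. If the number $m$ of smoothing steps exceeds an unspecified
threshold, the contraction number in the energy norm is $O(m^{-1})$, uniformly in
$\beta$ and the mesh size $h$, and it is exponentially small in $m$ when
$\beta^{1/2}<h^2$. Their computations suggest that the $V$-cycle with $m=1$ is
also robust, even on nonconvex domains.

That theorem was extended to state equations with convection in \cite{BLS20} and
to discontinuous Galerkin methods in \cite{Liu}, under the same three
restrictions. The $\beta$-robust results in \cite{SSZ,TZ11,TZ13}, of which
\cite{TZ13} allows nonconvex domains, also concern two-grid methods or $W$-cycles
with sufficiently many smoothing steps. The difficulty is that the coarse grid
correction is an oblique projection, and these proofs use many smoothing steps to
compensate for its norm. Perturbation arguments \cite{BKP,BKK} require instead a
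sufficiently fine coarsest mesh, a condition that depends on $\beta$. Among the
general results for nonsymmetric problems, the field of values analysis in
\cite{Notay} treats two grids, and the $V$-cycle bound in \cite{NR} uses transfer
operators chosen to make the coarse grid correction orthogonal.

We remove the three restrictions together for smoothers that commute with the
discrete Laplacian. The smoother of \cite{BLS} has this property if its inner
solve is exact (or omitted) and if it uses the same inner product, consistent or
lumped, as the zero order term. For such smoothers, on uniformly refined meshes,
the error propagation operator $E_J$ of the symmetric $V$-cycle on level $J$
satisfies
\begin{equation}\label{eq:IntroBound}
 \|E_J^n\|_\beta\leq Cn\rho_*^{\,n-1}\qquad\text{for all }n,m,J\geq1\text{ and }\beta>0,
\end{equation}
where $\|\cdot\|_\beta$ is the energy norm, and $C$ and $\rho_*<1$ are independent
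of $n,m,J,\beta$ (Theorem~\ref{thm:Main}). The damping factor only has to stay
away from the two ends of its stable range. For the consistent inner product with
exact inner solves, we recover the bounds of \cite{BLS} for the $V$-cycle and
every $m\geq1$, and we obtain algebraic decay in $m$ on nonconvex domains. For
fixed $m$, this variant remains uniformly convergent with sufficiently accurate
inner solves of linear cost (Theorem~\ref{thm:Inexact} and
Lemma~\ref{lem:Inner}). The lumped variant without an inner solve has linear cost
as it stands and involves no smallness condition.

Some restriction on the smoothers is necessary. Under the hypotheses of
\cite{BLS} alone, convexity can be dropped but the threshold cannot
(Section~\ref{sec:Original}).

The proof of \eqref{eq:IntroBound} rests on a comparison principle with absolute
constants (Theorem~\ref{thm:Compare}): a $V$-cycle with commuting smoothers
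converges uniformly for \eqref{eq:KKT} if and only if an associated $V$-cycle does
for a reaction-diffusion problem. We write \eqref{eq:KKT} in complex form, as in
\cite{BBCW}, and derive a complex analog of the identity of Xu and Zikatanov
\cite{XZ}. It shows that the inverse of the $V$-cycle operator differs from the
system operator by a form whose numerical range lies in the first quadrant. A
related fact is Higham's observation \cite{Higham} that Schur complements inherit
positive definite real and imaginary parts. On the reaction-diffusion side we adapt
techniques from \cite{BH,BP,Brenner}.

Section~\ref{sec:FEM} sets up the discrete problem and Section~\ref{sec:MG} the
algorithms. Section~\ref{sec:SA} contains the auxiliary estimates, and the main
theorem is proved in Section~\ref{sec:V}. Inexact smoothers are treated in
Section~\ref{sec:Inexact} and the original hypotheses in
Section~\ref{sec:Original}. Section~\ref{sec:End} records what remains open.

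We write $X\lesssim Y$ if $X\leq CY$, and $X\approx Y$ if also $Y\lesssim X$.
Constants may depend on $\Omega$, the initial mesh, the shape regularity, the
constant $c_\dag$ in \eqref{eq:Damping} and the exponents in the statement at hand.
They never depend on $\beta$ or the level, and they depend on $m$ only where we
say so.

\section{The Finite Element Method in Complex Form}\label{sec:FEM}
From now on functions are complex-valued, forms are antilinear in the second
argument, and the letter $u$ no longer denotes the control. Let $\eps=\beta^{1/2}$
and
\begin{gather*}
 a(u,v)=\eps(\nabla u,\nabla v),\qquad b(u,v)=a(u,v)+i(u,v),\\
 (u,v)_\beta=a(u,v)+(u,v).
\end{gather*}
The norm $\|\cdot\|_\beta$ of $(\cdot,\cdot)_\beta$ is the energy norm of
\cite{BLS}. We use the same symbol for the induced operator norm. For $u=p+iy$, the
system \eqref{eq:KKT} reads $b(u,v)=-\beta^{1/4}(y_d,v)$ for all $v$. The number
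$b(u,u)$ lies in the closed first quadrant, and
\begin{equation}\label{eq:b}
 |b(u,v)|\leq\|u\|_\beta\|v\|_\beta,\qquad \|u\|_\beta^2\leq\sqrt2\,|b(u,u)|.
\end{equation}

\subsection{The Discrete Problem}
Let $\cT_0,\cT_1,\dots$ be shape regular simplicial meshes obtained by uniform
refinement, with mesh sizes $h_k=2^{-k}h_0$. Let $V_k\subset H^1_0(\Omega)$ be the
$P_1$ spaces, with $V_0\neq\{0\}$, and let $\Pi_k$ be nodal interpolation. Given
$J\geq1$ and an antilinear functional $F$ on $V_J$, we seek $u\in V_J$ with
\begin{equation}\label{eq:Discrete}
 b(u,v)=F(v)\qquad\forall\,v\in V_J.
\end{equation}
Put $\kappa_k=1+\eps h_k^{-2}$, so that $\kappa_{k+1}=4\kappa_k-3$. Let $j_*$ be the
largest $k$ with $\kappa_k<2$, and $j_*=0$ if there is none. Then
\begin{equation}\label{eq:kappa}
 \kappa_j/\kappa_k\leq5\cdot4^{j-k}\qquad\text{for }j_*\leq j\leq k.
\end{equation}

\subsection{Two Inner Products}
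We use one of the following inner products on all the spaces $V_k$:
\[
 \text{(C)}\quad(v,w)_k=(v,w),\qquad\qquad
 \text{(L)}\quad(v,w)_k=\int_\Omega\Pi_k(v\bar w)\,dx.
\]
They correspond to the consistent and the lumped mass matrix.

\begin{lemma}\label{lem:Mass}
In both cases we have, for $v\in V_k$,
\[
 \|v\|^2\leq(v,v)_{k+1}\leq(v,v)_k\leq(d+2)\|v\|^2,\qquad
 (v,v)_k-\|v\|^2\lesssim h_k^2\|\nabla v\|^2.
\]
\end{lemma}
\begin{proof}
Only (L) needs a proof. Since $|v|^2$ is convex on each element,
$|v|^2\leq\Pi_{k+1}|v|^2\leq\Pi_k|v|^2$. If $v$ has vertex values $v_0,\dots,v_d$ on
$T\in\cT_k$ and $\omega_T=|T|/((d+1)(d+2))$, then
\[
 \int_T|v|^2=\omega_T\Big(\sum_j|v_j|^2+\Big|\sum_jv_j\Big|^2\Big),\qquad
 \int_T\Pi_k|v|^2=(d+2)\omega_T\sum_j|v_j|^2.
\]
The difference is $\omega_T\sum_{j<l}|v_j-v_l|^2$, and the other two bounds follow.
\end{proof}

Define $A_k:V_k\to V_k$ by $(A_kv,w)_k=a(v,w)$, and let
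\[
 Z_k=A_k+iI,\qquad Z_k^*=A_k-iI,\qquad K_k=A_k+I.
\]
We have $K_k\geq I$. An inverse estimate and the Rayleigh quotient of a nodal
basis function give $\lambda_{\max}(K_k)\approx\kappa_k$.

\subsection{A Scale of Mesh-Dependent Norms}
Let $\|v\|_{\theta,k}^2=(K_k^\theta v,v)_k$. Let $Q_j$ be the $L_2$ projection onto
$V_j$, let $Q_{-1}=0$, and put
\[
 D_j=Q_j-Q_{j-1},\qquad\Lambda=\sum_j\kappa_jD_j.
\]
We use two classical facts that hold without convexity (cf. \cite{BY,Oswald,Xu}):
\begin{alignat}{2}
 \|\nabla v\|^2&\approx\sum_{j\leq k}h_j^{-2}\|D_jv\|^2
   &\quad&\forall\,v\in V_k,\label{eq:BPX}\\
 |(\nabla v,\nabla w)|&\lesssim2^{-|j-l|/2}h_j^{-1}h_l^{-1}\|v\|\|w\|
   &\quad&\forall\,v\in V_j,\ w\in V_l.\label{eq:SCS}
\end{alignat}

\begin{lemma}\label{lem:Scale}
Let $v\in V_k$.
\begin{enumerate}
\item[(a)] $\|v\|_{\theta,k}\approx\|\Lambda^{\theta/2}v\|$ for $0\leq\theta\leq1$, and in
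case {\rm(C)} for $|\theta|\leq1$.
\item[(b)] $\|v\|_{-1,k}\lesssim\|\Lambda^{-1/2}v\|$.
\item[(c)] $\|v\|_{1+s,k}\lesssim\|\Lambda^{(1+s)/2}v\|$ for $0<s<\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\theta=0,1$, part (a) follows from Lemma~\ref{lem:Mass} and \eqref{eq:BPX}.
The other values follow by interpolation and, in case (C), by duality.

Let $\phi\in V_k$. Lemma~\ref{lem:Mass} and the Cauchy-Schwarz inequality for the
semidefinite form $(\cdot,\cdot)_k-(\cdot,\cdot)$ give
\[
 |(v,\phi)_k-(v,\phi)|\lesssim\|v\|\min(\|\phi\|,h_k\|\nabla\phi\|)
 \leq\kappa_k^{-1/2}\|v\|\|\phi\|_\beta.
\]
Since $\Lambda\leq\kappa_k$ on $V_k$, we get
$|(v,\phi)_k|\lesssim\|\Lambda^{-1/2}v\|\|\phi\|_{1,k}$, which is (b).

By \eqref{eq:SCS} and $\kappa_l/\kappa_j\leq4^{|j-l|}$,
\[
 |a(D_jv,D_l\phi)|\lesssim2^{-(\frac12-s)|j-l|}\,
 \kappa_j^{\frac{1+s}2}\|D_jv\|\;\kappa_l^{\frac{1-s}2}\|D_l\phi\|.
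\]
Summing over $j,l$ and using $\Lambda\geq I$ for the zero order term, we find
$|(K_kv,\phi)_k|\lesssim\|\Lambda^{(1+s)/2}v\|\|\Lambda^{(1-s)/2}\phi\|$. Now (c)
follows from (a) with $\theta=1-s$.
\end{proof}

\section{Multigrid Algorithms}\label{sec:MG}
\subsection{The $\bm V$-Cycle}
Let $G_k$ and $L_k$ be real operators on $V_k$ that are symmetric positive definite
with respect to $(\cdot,\cdot)_k$. For an antilinear functional $F$ on $V_k$, let
$f\in V_k$ satisfy $(f,v)_k=F(v)$ for all $v\in V_k$. We set $B_0F=Z_0^{-1}f$. For
$k\geq1$, the function $B_kF$ is the result of the following three steps, starting
from $u=0$.

\smallskip\noindent{\em Pre-Smoothing}\quad Repeat $m$ times:
\begin{equation}\label{eq:Pre}
 u\leftarrow u+\lambda_kL_k^{-1}Z_k^*G_k(f-Z_ku).
\end{equation}
{\em Coarse Grid Correction}\quad Set $u\leftarrow u+B_{k-1}F'$, where
$F'(v)=(f-Z_ku,v)_k$ for $v\in V_{k-1}$.

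\smallskip\noindent{\em Post-Smoothing}\quad Repeat $m$ times:
\begin{equation}\label{eq:Post}
 u\leftarrow u+\lambda_kG_kZ_k^*L_k^{-1}(f-Z_ku).
\end{equation}

The iteration for \eqref{eq:Discrete} is $u\leftarrow u+B_J(F-b(u,\cdot))$, with error
propagation operator
\begin{equation}\label{eq:E}
 E_Jx=x-B_J\,b(x,\cdot).
\end{equation}
In case (C) this is the usual $V$-cycle. In case (L) lumping occurs only inside
$B_J$, so the problem being solved is still \eqref{eq:Discrete}.

\begin{remark}\label{rem:BLS}
The $V$-cycle of \cite{BLS} is case (C) with $(L_kv,v)\approx\|v\|_\beta^2$ and
$(G_k^{-1}v,w)=h_k^d\sum_xv(x)\bar w(x)$, the sum being over the interior vertices.
Indeed, if $(p,y)$ is identified with $u=p+iy$, the system operator of \cite{BLS}
becomes $u\mapsto\overline{G_kZ_ku}$ and the block-diagonal preconditioner becomes
$G_kL_k$. The smoothing steps of \cite{BLS} then turn into \eqref{eq:Pre} and
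\eqref{eq:Post}.
\end{remark}

\subsection{Commuting Smoothers}
We call the smoothers {\em commuting} if, for a fixed $\ell\in\{1,2\}$,
\begin{equation}\label{eq:Commuting}
 G_k=I\quad\text{and}\quad L_k=K_k^{2-\ell}.
\end{equation}
The choice $\ell=1$ is the smoother of \cite{BLS} in the inner product
$(\cdot,\cdot)_k$, with an exact inner solve. The choice $\ell=2$ omits that solve
and gives a normal equation smoother (cf. \cite{TZ13}). Under
\eqref{eq:Commuting}, the $m$ pre-smoothing steps and the $m$ post-smoothing steps
have the same error propagation operator
\begin{equation}\label{eq:R}
 R_k=(I-\lambda_kH_k)^m,\qquad H_k=(A_k^2+I)K_k^{\ell-2}.
\end{equation}
It is a real function of $A_k$. Note that $\frac12K_k^\ell\leq H_k\leq K_k^\ell$. We
assume that
\begin{equation}\label{eq:Damping}
 c_\dag\kappa_k^{-\ell}\leq\lambda_k\leq\frac{2-c_\dag}{\lambda_{\max}(H_k)}
\end{equation}
for an arbitrary fixed $c_\dag\in(0,1]$. For $\ell=1$ this admits both rules of
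\cite{BLS}: the optimal Richardson parameter when $\kappa_k<2$, and
$\lambda_k=(C_\dag\kappa_k)^{-1}\leq1/\lambda_{\max}(H_k)$ with a fixed $C_\dag$ otherwise.

\section{Smoothing and Approximation Properties}\label{sec:SA}
In this section and the next we assume \eqref{eq:Commuting} and \eqref{eq:Damping}.

\subsection{Smoothing Properties}
Let $\nu_k=\kappa_km^{-1/\ell}$.

\begin{lemma}\label{lem:Smooth}
Let $t$ be an eigenvalue of $K_k$ and $R$ the corresponding eigenvalue of $R_k$.
There is a constant $c>0$ such that
\[
 |R|\leq e^{-c(t/\nu_k)^\ell}\qquad\text{and}\qquad
 1-R\approx1-R^2\approx\min\big(1,(t/\nu_k)^\ell\big).
\]
\end{lemma}
\begin{proof}
We have $R=(1-x)^m$ with $0<x\leq2-c_\dag$ and $mx\approx(t/\nu_k)^\ell$. The claims
follow from $|1-x|\leq1-c_\dag x/2$, $1-R\leq mx$ and $c_\dag\leq1+R\leq2$.
\end{proof}

The rest of this section concerns case (C). It is needed for the decay in $m$
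and for inexact smoothers, but not for \eqref{eq:IntroBound}. Fix
$s\in(0,\frac12)$ and let
\[
 |v|_{+,k}=\kappa_k^{-s/2}\|v\|_{1+s,k},\qquad|v|_{-,k}=\kappa_k^{s/2}\|v\|_{1-s,k}.
\]
These norms are dual to each other with respect to $(\cdot,\cdot)_\beta$, and
\begin{equation}\label{eq:Order}
 |v|_{+,k}\lesssim\|v\|_\beta\lesssim|v|_{-,k}\lesssim\kappa_k^{1/2}\|v\|
 \qquad\forall\,v\in V_k.
\end{equation}

\begin{lemma}\label{lem:Sweep}
Consider case {\rm(C)}. Given $v_k\in V_k$ for $0\leq k\leq J$, let $w_0=v_0$ and
$w_k=R_kw_{k-1}+v_k$. Then
\[
 \|w_J\|_\beta^2+\sum_{k=1}^J|w_{k-1}|_{+,k}^2\lesssim\sum_{k=0}^J|v_k|_{-,k}^2.
\]
\end{lemma}
\begin{proof}
Denote the sum on the left by $X^2$ and the sum on the right by $Y^2$. Let $d_0=0$
and $d_k=((I-R_k^2)w_{k-1},w_{k-1})_\beta$. Summing the identities
\[
 \|w_k\|_\beta^2=\|w_{k-1}\|_\beta^2-d_k+2\operatorname{Re}(R_kw_{k-1},v_k)_\beta+\|v_k\|_\beta^2,
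\]
we obtain
\begin{equation}\label{eq:Energy}
 \|w_J\|_\beta^2+\sum_kd_k\lesssim XY+Y^2.
\end{equation}

For $1\leq k\leq j_*$, Lemma~\ref{lem:Smooth} gives
$|w_{k-1}|_{+,k}^2\lesssim\|w_{k-1}\|_\beta^2\lesssim d_k$. For $k>j_*$ we write
$w_{k-1}=\sum_{j=j_*}^{k-1}z_j$, where $z_{j_*}=w_{j_*}$ and
$z_j=v_j-(I-R_j)w_{j-1}$ for $j>j_*$. Then $z_j\in V_j$, and
$\|z_j\|_\beta^2\lesssim|v_j|_{-,j}^2+d_j$ by Lemma~\ref{lem:Smooth}.
Lemma~\ref{lem:Scale} and \eqref{eq:kappa} yield
\[
 |w_{k-1}|_{+,k}\lesssim\sum_{j=j_*}^{k-1}(\kappa_j/\kappa_k)^{s/2}\|z_j\|_\beta
 \lesssim\sum_{j=j_*}^{k-1}2^{-s(k-j)}\|z_j\|_\beta.
\]
By Young's convolution inequality and \eqref{eq:Energy}, we have
$X^2\lesssim Y^2+\sum_kd_k\lesssim XY+Y^2$. Hence $X\lesssim Y$, and
\eqref{eq:Energy} completes the proof.
\end{proof}

\subsection{An Approximation Property}
There is an index $\alpha\in(\frac12,1]$, with $\alpha=1$ for convex $\Omega$, such that
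$\|\xi\|_{H^{1+\alpha}(\Omega)}\lesssim\|\Delta\xi\|_{H^{\alpha-1}(\Omega)}$ for
$\xi\in H^1_0(\Omega)$ (cf. \cite{Dauge,Grisvard}). In terms of powers of the Dirichlet
Laplacian,
\begin{equation}\label{eq:Reg}
 \|\xi\|_{H^{1+\alpha}(\Omega)}\lesssim\|(-\Delta)^{(1+\alpha)/2}\xi\|.
\end{equation}
Let $P_k$ be the projection onto $V_k$ that is orthogonal with respect to
$(\cdot,\cdot)_\beta$.

\begin{lemma}\label{lem:Approx}
Consider case {\rm(C)}, and let $b'$ be either $b$ or $(\cdot,\cdot)_\beta$. If
$w\in V_k$ and $b'(w,v)=0$ for all $v\in V_{k-1}$, then
\begin{equation}\label{eq:Approx1}
 \|w\|_{1-\alpha,k}\lesssim\kappa_k^{-\alpha/2}\|w\|_\beta.
\end{equation}
Consequently,
\begin{equation}\label{eq:Approx2}
 \|(I-P_{k-1})v\|_\beta\lesssim\kappa_k^{-\alpha/2}\|v\|_{1+\alpha,k}\qquad\forall\,v\in V_k.
\end{equation}
\end{lemma}
\begin{proof}
The bound \eqref{eq:Approx1} is trivial if $\kappa_k<2$, so let $h_k^2\leq\eps$. Put
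$\cK=I-\eps\Delta$ and $\eta=\|\cK^{(1-\alpha)/2}w\|$. Since $Q_k$ is uniformly bounded in
$L_2(\Omega)$ and, by \eqref{eq:BPX}, in $H^1_0(\Omega)$, interpolation gives
$\|w\|_{1-\alpha,k}\lesssim\eta$.

Let $\xi=\psi(\cK)w$, where $\psi(t)=t^{1-\alpha}/(t-1-i)$ if $b'=b$ and
$\psi(t)=t^{-\alpha}$ otherwise. Then $b'(w,\xi)=\eta^2$ and
$|\psi(t)|\leq\sqrt2\,t^{-\alpha}$. By \eqref{eq:Reg}, we have
$\|\xi\|_{H^{1+\alpha}(\Omega)}\lesssim\eps^{-(1+\alpha)/2}\eta$. Therefore
\begin{align*}
 \eta^2=b'(w,\xi-\Pi_{k-1}\xi)
 &\lesssim\|w\|_\beta(h_k^{1+\alpha}+\eps^{1/2}h_k^\alpha)\,\eps^{-(1+\alpha)/2}\eta\\
 &\lesssim\kappa_k^{-\alpha/2}\|w\|_\beta\,\eta,
\end{align*}
which proves \eqref{eq:Approx1}. For $w=(I-P_{k-1})v$ we have
$\|w\|_\beta^2=(v,w)_\beta\leq\|v\|_{1+\alpha,k}\|w\|_{1-\alpha,k}$, and \eqref{eq:Approx2}
follows.
\end{proof}

\section{Convergence Analysis of the $V$-Cycle Algorithm}\label{sec:V}
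We treat two cycles at once. For $\tau\in\{i,1\}$ let
\[
 b^\tau=a+\tau(\cdot,\cdot),\qquad b_k^\tau=a+\tau(\cdot,\cdot)_k,\qquad Z_k^\tau=A_k+\tau I.
\]
Define $B_J^\tau$ and $E_J^\tau$ as in Section~\ref{sec:MG}, with $b^\tau$ and
$Z_k^\tau$ in place of $b$ and $Z_k$, and with the smoothing step
$u\leftarrow u+\lambda_kH_k(Z_k^\tau)^{-1}(f-Z_k^\tau u)$. For $\tau=i$ this is our
algorithm. For $\tau=1$ it is an auxiliary $V$-cycle for the reaction-diffusion form
$(\cdot,\cdot)_\beta$, with the same operators $R_k$.

\subsection{An Identity for the $\bm V$-Cycle}
A {\em chain} is a tuple $\bu=(u_0,\dots,u_J)$ with $u_k\in V_k$. We put
$\partial_k\bu=R_ku_k-u_{k-1}$ and define
\begin{align*}
 \fa(\bu,\bv)&=\sum_{k=1}^Ja\big((I-R_k^2)^{-1}\partial_k\bu,\partial_k\bv\big),\\
 \fm(\bu,\bv)&=\sum_{k=1}^J\big((I-R_k^2)^{-1}\partial_k\bu,\partial_k\bv\big)_k
   +\big[(u_J,v_J)_J-(u_J,v_J)\big]\\
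 &\qquad+\sum_{k=0}^{J-1}\big[(u_k,v_k)_k-(u_k,v_k)_{k+1}\big].
\end{align*}
Both forms are Hermitian and positive semidefinite. Indeed, $(I-R_k^2)^{-1}$ is a
positive function of $A_k$, and the brackets are semidefinite by
Lemma~\ref{lem:Mass}. (They vanish in case (C). One-sided inequalities between the
forms on consecutive levels play a similar role in \cite{BPX91}.)

\begin{lemma}\label{lem:Identity}
In the computation of $u_J=B_J^\tau F$, let $u_k$ be the output on level $k$. Then,
for every chain $\bv$,
\begin{equation}\label{eq:Identity}
 F(v_J)=b^\tau(u_J,v_J)+\fa(\bu,\bv)+\tau\,\fm(\bu,\bv).
\end{equation}
\end{lemma}
\begin{proof}
Let $F_k$ be the input on level $k$ and let $x_k\in V_k$ solve
$b_k^\tau(x_k,\cdot)=F_k$. For $k\geq1$, the error after pre-smoothing is $R_kx_k$, so
$F_{k-1}=b_k^\tau(R_kx_k,\cdot)$ on $V_{k-1}$. The error after the coarse grid
correction is $e_k=R_kx_k-u_{k-1}$, and $u_k=x_k-R_ke_k$. Hence
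\begin{equation}\label{eq:ek}
 \partial_k\bu=R_kx_k-R_k^2e_k-u_{k-1}=(I-R_k^2)e_k.
\end{equation}
Let $g_k=F_k(v_k)-b_k^\tau(u_k,v_k)$, so that $g_0=0$. Since $R_k$ is a real function
of $A_k$,
\begin{align*}
 g_k&=b_k^\tau(R_ke_k,v_k)=b_k^\tau(e_k,R_kv_k),\\
 g_{k-1}&=b_k^\tau(e_k,v_{k-1})-(b_{k-1}^\tau-b_k^\tau)(u_{k-1},v_{k-1}).
\end{align*}
Thus $g_k-g_{k-1}=b_k^\tau(e_k,\partial_k\bv)+(b_{k-1}^\tau-b_k^\tau)(u_{k-1},v_{k-1})$. We
obtain \eqref{eq:Identity} by summing over $k$, inserting \eqref{eq:ek} and adding
$(b_J^\tau-b^\tau)(u_J,v_J)$ to both sides.
\end{proof}

\subsection{Comparison with the Reaction-Diffusion Problem}
Let $\cN(\bv)^2=\fa(\bv,\bv)+\fm(\bv,\bv)$ and
\begin{equation}\label{eq:cJ}
 c_J=\max_{0\neq v\in V_J}\ \min_{\bv:\,v_J=v}\frac{\cN(\bv)^2}{\|v\|_\beta^2},
 \qquad\rho_J=\frac{2c_J}{(1+4c_J^2)^{1/2}}<1.
\end{equation}
Part (a) below is a version of the Xu-Zikatanov identity \cite{XZ}. The other parts
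show that the same number $c_J$ governs the saddle point problem.

\begin{theorem}\label{thm:Compare}
Assume \eqref{eq:Commuting} and \eqref{eq:Damping}.
\begin{enumerate}
\item[(a)] $E_J^1$ is self-adjoint and semidefinite with respect to
$(\cdot,\cdot)_\beta$, and $\|E_J^1\|_\beta=c_J/(1+c_J)$.
\item[(b)] Every eigenvalue $\mu$ of $E_J$ satisfies $|\mu-\frac12|\leq\frac12$ and
$|\mu|\leq\rho_J$.
\item[(c)] $\|E_J\|_\beta\leq2c_J$, and $\|E_J^n\|_\beta\leq2e\,c_J\,n\rho_J^{\,n-1}$ for
$n\geq2$.
\item[(d)] $c_J\leq\sqrt2\sum_{n\geq1}\|E_J^n\|_\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u=B_J^\tau F$ and let $\bu$ be the chain of Lemma~\ref{lem:Identity}. Since $\fa$
and $\fm$ are semidefinite,
\begin{equation}\label{eq:Sector}
 |(\fa+\tau\fm)(\bu,\bv)|\leq\cN(\bu)\cN(\bv),\qquad
 \cN(\bu)^2\leq\sqrt2\,|(\fa+\tau\fm)(\bu,\bu)|.
\end{equation}
By \eqref{eq:Identity}, $(\fa+\tau\fm)(\bu,\bv)$ depends on $\bv$ only through $v_J$.
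We may therefore replace the second argument by a minimizing chain in
\eqref{eq:cJ} with the same last entry. This gives first
$\cN(\bu)\leq(2c_J)^{1/2}\|u\|_\beta$ and then
\begin{equation}\label{eq:rBound}
 |F(v)-b^\tau(u,v)|\leq\sqrt2\,c_J\|u\|_\beta\|v\|_\beta\qquad\forall\,v\in V_J.
\end{equation}
In particular $B_J^\tau$ is injective, hence bijective, and
\[
 r^\tau(u,v)=F(v)-b^\tau(u,v),\qquad F=(B_J^\tau)^{-1}u,
\]
is a sesquilinear form on $V_J$ with $r^\tau(u,u)=(\fa+\tau\fm)(\bu,\bu)$. By
\eqref{eq:E},
\begin{equation}\label{eq:Er}
 (b^\tau+r^\tau)(E_J^\tau x,v)=r^\tau(x,v)\qquad\forall\,x,v\in V_J.
\end{equation}

Let $\tau=1$. By \eqref{eq:Identity}, the form $r^1$ is Hermitian, and $\bu$ is
orthogonal with respect to $\fa+\fm$ to all chains with $v_J=0$. Hence
$r^1(u,u)=\min\{\cN(\bv)^2:v_J=u\}$, and (a) follows from \eqref{eq:Er}.

Now let $\tau=i$ and $r=r^i$. For $u\neq0$, both $r(u,u)$ and $b(u,u)$ lie in the
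closed first quadrant. In view of \eqref{eq:b} and \eqref{eq:rBound}, the quotient
$\zeta(u)=r(u,u)/b(u,u)$ satisfies $\operatorname{Re}\zeta\geq0$ and $|\zeta|\leq2c_J$.
It follows that
\begin{equation}\label{eq:zeta}
 |1+\zeta|^2\geq1+|\zeta|^2,\qquad\Big|\frac{\zeta}{1+\zeta}\Big|\leq\rho_J,\qquad
 \Big|\frac{\zeta}{1+\zeta}-\frac12\Big|\leq\frac12.
\end{equation}
If $E_Jx=\mu x$ with $x\neq0$, then $\mu=\zeta(x)/(1+\zeta(x))$ by \eqref{eq:Er}. This
proves (b).

Let $|\mu|>\rho_J$ and $w=(\mu-E_J)^{-1}E_Jx$. If $w\neq0$, then \eqref{eq:Er} gives
\[
 r(x,w)=\mu(b+r)(w,w)-r(w,w)=b(w,w)(1+\zeta)\Big(\mu-\frac{\zeta}{1+\zeta}\Big),
\]
where $\zeta=\zeta(w)$. By \eqref{eq:b}, \eqref{eq:rBound} and \eqref{eq:zeta},
\begin{equation}\label{eq:Resolvent}
 \|(\mu-E_J)^{-1}E_J\|_\beta\leq\frac{2c_J}{|\mu|-\rho_J}.
\end{equation}
For $\varrho>\rho_J$, the formula
$E_J^n=\frac1{2\pi i}\oint_{|\mu|=\varrho}\mu^{n-1}(\mu-E_J)^{-1}E_J\,d\mu$ now yields
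$\|E_J^n\|_\beta\leq2c_J\varrho^n/(\varrho-\rho_J)$. This settles (c) if $c_J=0$. Otherwise
we let $\varrho\to\infty$ for $n=1$ and take $\varrho=n\rho_J/(n-1)$ for $n\geq2$.

Finally, \eqref{eq:Er} with $x=(I-E_J)^{-1}u$ gives $r(u,u)=b(E_Jx,u)$, where
$E_Jx=\sum_{n\geq1}E_J^nu$. Since $\cN(\bu)^2\leq\sqrt2|r(u,u)|$ by
\eqref{eq:Sector}, we obtain (d).
\end{proof}

\begin{remark}\label{rem:General}
The proof uses only that the spaces are nested, that $a$ is Hermitian and
semidefinite, that the brackets in $\fm$ are semidefinite, and that each $R_k$ is a
real function of $A_k$ with spectrum in $(-1,1)$. Theorem~\ref{thm:Compare} therefore
also holds, with the same constants, for symmetric elliptic state equations with
rough coefficients and, in case (C), for arbitrary nested conforming spaces.
\end{remark}

\subsection{Estimates for $\bm{c_J}$}
\begin{lemma}\label{lem:Uniform}
In cases {\rm(C)} and {\rm(L)}, and for $\ell=1,2$, we have $c_J\lesssim1$.
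\end{lemma}
\begin{proof}
Let $v\in V_J$. We use $L_2$ projections as in \cite{BP}, truncated at the
frequency $\nu_k$ reached by $m$ smoothing steps. Let $\cJ_J=\{0,\dots,J\}$. For
$k<J$, let $\cJ_k=\{j:\kappa_j\leq\nu_k\}$ if $\nu_k\geq2$, and $\cJ_k=\emptyset$
otherwise. These sets increase with $k$, and $\cJ_k\subset\{0,\dots,k\}$. So
$v_k=\sum_{j\in\cJ_k}D_jv$ defines a chain with $v_J=v$.

With $w_k=v_k-v_{k-1}$ we have $\partial_k\bv=R_kw_k-(I-R_k)v_{k-1}$. Take $s=\frac14$.
In the notation of Lemma~\ref{lem:Smooth},
\[
 \frac{R^2}{1-R^2}\lesssim1+\frac{\nu_k^2}{t^2},\qquad
 \frac{(1-R)^2}{1-R^2}\lesssim\Big(\frac t{\nu_k}\Big)^s.
\]
Together with Lemma~\ref{lem:Mass}, this gives
\begin{align*}
 \cN(\bv)^2&\lesssim\sum_{k=1}^J\big(\|w_k\|_{1,k}^2+\nu_k^2\|w_k\|_{-1,k}^2\big)\\
 &\qquad+\sum_{k=1}^J\nu_k^{-s}\|v_{k-1}\|_{1+s,k}^2+\sum_{k=0}^Jh_k^2\|\nabla v_k\|^2.
\end{align*}
We bound each sum by a multiple of
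$\sum_j\kappa_j\|D_jv\|^2\approx\|v\|_\beta^2$.

If $j\notin\cJ_{k-1}$, then $\kappa_j>\nu_{k-1}$ or $\nu_{k-1}<2$. In either case
$\nu_k\leq4\nu_{k-1}\leq8\kappa_j$. By Lemma~\ref{lem:Scale}(a) and (b), the $k$th term
of the first sum is therefore
$\lesssim\sum_{j\in\cJ_k\setminus\cJ_{k-1}}\kappa_j\|D_jv\|^2$, and these index sets are
disjoint.

If $j\in\cJ_{k-1}$, then $\nu_{k-1}\geq\kappa_j$ and $\kappa_{k-1}\geq2$, so that
$\nu_k\geq2\nu_{k-1}$. By Lemma~\ref{lem:Scale}(c), the second sum is
\[
 \lesssim\sum_j\kappa_j^{1+s}\|D_jv\|^2\sum_{k:\,j\in\cJ_{k-1}}\nu_k^{-s}
 \lesssim\sum_j\kappa_j\|D_jv\|^2.
\]
By \eqref{eq:BPX}, the third sum is
$\lesssim\sum_k\sum_{j\leq k}4^{j-k}\|D_jv\|^2\lesssim\|v\|^2$.
\end{proof}

\begin{lemma}\label{lem:Decay}
Consider case {\rm(C)} with $\ell=1$. Then $c_J\lesssim m^{-\sigma}$ for every
$\sigma<\alpha$, and $c_J\lesssim m^{-1}$ if $\Omega$ is convex. Moreover there is a
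constant $\gamma\in(0,1)$ such that $c_J\lesssim\gamma^{2m}$ whenever $\kappa_J<2$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:Compare}(a) and Lemma~\ref{lem:Uniform}, we have
$c_J\lesssim\|E_J^1\|_\beta$. Let $x_J=x\in V_J$ and $x_{k-1}=P_{k-1}R_kx_k$. The
recursion
\[
 E_0^1=0,\qquad E_k^1=R_k(I-P_{k-1}+E_{k-1}^1P_{k-1})R_k
\]
and \eqref{eq:Approx2} give
\begin{equation}\label{eq:Additive}
 (E_J^1x,x)_\beta=\sum_{k=1}^J\|(I-P_{k-1})R_kx_k\|_\beta^2
 \lesssim\sum_{k=1}^J\kappa_k^{-\alpha}\|R_kx_k\|_{1+\alpha,k}^2.
\end{equation}

If $\alpha=1$ we argue as in \cite{BH}. Lemma~\ref{lem:Smooth} gives
$(t/\kappa_k)R^2\lesssim m^{-1}(1-R^2)$. Since
$\|x_{k-1}\|_\beta\leq\|R_kx_k\|_\beta$, the $k$th term on the right of
\eqref{eq:Additive} is $\lesssim m^{-1}(\|x_k\|_\beta^2-\|x_{k-1}\|_\beta^2)$, and the sum
telescopes.

In general, let $s\in(0,\frac12)$. Lemma~\ref{lem:Smooth} gives
$(t/\kappa_k)^{\alpha-s}R^2\lesssim m^{s-\alpha}$, so the $k$th term is
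$\lesssim m^{s-\alpha}|x_k|_{+,k}^2$. For $v_k$ and $w_k$ as in Lemma~\ref{lem:Sweep} we
have $(w_k,x_k)_\beta=(w_{k-1},x_{k-1})_\beta+(v_k,x_k)_\beta$, and hence
$\sum_{k=0}^J(v_k,x_k)_\beta=(w_J,x)_\beta$. That lemma and duality imply
$\sum_k|x_k|_{+,k}^2\lesssim\|x\|_\beta^2$. Thus $c_J\lesssim m^{s-\alpha}$, where $s$ can
be taken arbitrarily small.

If $\kappa_J<2$, then $\|R_J\|_\beta\leq e^{-cm/2}$ by Lemma~\ref{lem:Smooth}, and the
chain $(0,\dots,0,v)$ gives the last claim.
\end{proof}

\subsection{Convergence of the $\bm V$-Cycle Algorithm}
\begin{theorem}\label{thm:Main}
Let $\Omega$ be a bounded Lipschitz polygon or polyhedron with the uniformly refined
meshes of Section~\ref{sec:FEM}. Consider the $V$-cycle in case {\rm(C)} or
{\rm(L)}, with commuting smoothers \eqref{eq:Commuting} and damping factors
satisfying \eqref{eq:Damping}. There are constants $C$ and $\rho_*<1$ such that
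\[
 \|E_J^n\|_\beta\leq Cn\rho_*^{\,n-1}\qquad\text{for all }n,m,J\geq1\text{ and }\beta>0.
\]
In case {\rm(C)} with $\ell=1$ we have in addition, for all $m,J\geq1$ and $\beta>0$,
\begin{alignat*}{2}
 \|E_J\|_\beta&\leq C_\sigma m^{-\sigma}&\qquad&\text{for every $\sigma<\alpha$},\\
 \|E_J\|_\beta&\leq Cm^{-1}&&\text{if $\Omega$ is convex},\\
 \|E_J\|_\beta&\leq C\gamma^{2m}&&\text{if $\beta^{\frac12}h_J^{-2}<1$},
\end{alignat*}
where $\alpha>\frac12$ is the index in \eqref{eq:Reg} and $\gamma\in(0,1)$. All constants
are independent of $n$, $m$, $J$ and $\beta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:Uniform} there is a constant $c_*>0$ with $c_J\leq c_*$, so that
$\rho_J\leq\rho_*=2c_*(1+4c_*^2)^{-1/2}<1$. The claims follow from
Theorem~\ref{thm:Compare}(c) and Lemma~\ref{lem:Decay}.
\end{proof}

\begin{remark}
For small $m$ we do not claim that $\|E_J\|_\beta<1$. However, for
$\rho_*<\varrho<1$ the norm $\sup_{n\geq0}\varrho^{-n}\|E_J^nx\|_\beta$ is uniformly
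equivalent to $\|x\|_\beta$, and every cycle contracts it by the factor $\varrho$.
\end{remark}

\begin{remark}
In case (L) with $\ell=2$, a smoothing step consists of two sparse matrix-vector
products and diagonal scalings. With $m=1$ we obtain a uniformly convergent
iteration for \eqref{eq:Discrete} that costs $O(\dim V_J)$ operations per cycle and
solves no linear system above level $0$.
\end{remark}

\section{Inexact Smoothers}\label{sec:Inexact}
In case (C) with $\ell=1$, the commuting smoother requires a mass matrix solve and a
reaction-diffusion solve. We now approximate both. In this section $m\geq1$ and
$s\in(0,\frac12)$ are fixed, and constants may depend on them. The symbols $H_k$,
$R_k$, $B_k$ and $E_J$ refer to the commuting smoother, and a tilde marks the
algorithm with general $G_k$ and $L_k$ and the same $\lambda_k$.

\begin{theorem}\label{thm:Inexact}
Consider case {\rm(C)} and let \eqref{eq:Damping} hold with $\ell=1$. There are
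constants $\delta_*>0$, $C$ and $\tilde\rho<1$, independent of $J$ and $\beta$, with the
following property. If $\delta\leq\delta_*$ and
\begin{equation}\label{eq:Accuracy}
 \|(I-G_k)v\|\leq\delta\|v\|,\qquad
 \|(I-L_k^{-1}K_k)v\|_{1+s,k}\leq\delta\|v\|_{1+s,k}
\end{equation}
for all $v\in V_k$ and $1\leq k\leq J$, then $\|\tilde E_J-E_J\|_\beta\leq C\delta$ and
$\|\tilde E_J^n\|_\beta\leq C\tilde\rho^{\,n}$ for all $n\geq1$.
\end{theorem}
\begin{proof}
We may assume $\delta\leq1$.

{\em Step 1: the smoothers.} Let $T_k=\lambda_kH_k$ and
$\tilde T_k=\lambda_kG_kZ_k^*L_k^{-1}Z_k$. Then
\[
 \tilde T_k-T_k=\lambda_k(G_k-I)Z_k^*L_k^{-1}Z_k+\lambda_kZ_k^*(L_k^{-1}K_k-I)K_k^{-1}Z_k.
\]
The operator $K_k^{-1}Z_k$ has norm at most $1$ in $|\cdot|_{+,k}$, and
$\|\lambda_kZ_k^*\phi\|\lesssim\kappa_k^{-1/2}|\phi|_{+,k}$. By \eqref{eq:Accuracy} and
\eqref{eq:Order}, we get $|(\tilde T_k-T_k)w|_{-,k}\lesssim\delta|w|_{+,k}$. Since $I-T_k$
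has norm at most $1$ in both norms $|\cdot|_{\pm,k}$, the operator $I-\tilde T_k$ is
bounded in both. Let $\tilde R_k=(I-\tilde T_k)^m$ and $\Delta_k=\tilde R_k-R_k$. A
telescoping sum gives
\begin{equation}\label{eq:Delta}
 |\Delta_kw|_{-,k}\lesssim\delta|w|_{+,k},\qquad|\tilde R_kw|_{-,k}\lesssim|w|_{-,k}.
\end{equation}

{\em Step 2: a factorization.} We identify functionals with their $L_2$
representatives and write $X^t$ for the transpose of $X$ with respect to the bilinear
form $\int_\Omega vw\,dx$. The operators $Z_k$, $Z_k^*$, $G_k$ and $L_k$ equal their
transposes, so pre-smoothing multiplies the residual by $\tilde R_k^t$. Hence
\[
 \tilde B_k=\tilde N_k+\tilde R_k\tilde B_{k-1}Q_{k-1}\tilde R_k^t,\qquad
 \tilde N_k=Z_k^{-1}-\tilde R_kZ_k^{-1}\tilde R_k^t.
\]
Put $\tilde N_0=Z_0^{-1}$. For a chain $\bv$ let $\tilde\Phi\bv=\tilde w_J$, where
$\tilde w_0=v_0$ and $\tilde w_k=\tilde R_k\tilde w_{k-1}+v_k$. Then
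\begin{equation}\label{eq:Factor}
 \tilde B_J=\tilde\Phi\operatorname{diag}(\tilde N_0,\dots,\tilde N_J)\,\tilde\Phi^t.
\end{equation}
The same formulas hold without tildes.

{\em Step 3: the factors.} Let $X^2=\sum_{k\geq1}|\tilde w_{k-1}|_{+,k}^2$ and
$Y^2=\sum_{k\geq0}|v_k|_{-,k}^2$. We have
$\tilde w_k=R_k\tilde w_{k-1}+(v_k+\Delta_k\tilde w_{k-1})$, so Lemma~\ref{lem:Sweep} and
\eqref{eq:Delta} give $X\lesssim Y+\delta X$. Thus $X\lesssim Y$ if $\delta_*$ is small.
Applying Lemma~\ref{lem:Sweep} to the data $v_k$ and $\Delta_k\tilde w_{k-1}$
separately, we find
\begin{equation}\label{eq:Phi}
 \|\Phi\bv\|_\beta\lesssim Y,\qquad\|(\tilde\Phi-\Phi)\bv\|_\beta\lesssim\delta Y.
\end{equation}

The $L_2$ dual of $|\cdot|_{-,k}$ is
$|f|_{*,k}=\kappa_k^{-s/2}\|f\|_{s-1,k}\approx|Z_k^{-1}f|_{+,k}$. We measure $N_k$ and
$\tilde N_k$ as operators from $|\cdot|_{*,k}$ to $|\cdot|_{-,k}$. This operator norm is
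invariant under transposition. The operator $N_0$ is bounded because
$K_0\approx\kappa_0I$. For $k\geq1$, $N_k=(I-R_k^2)Z_k^{-1}$ is bounded because
$1-R^2\lesssim(mt/\kappa_k)^s$. By \eqref{eq:Delta}, the difference
\[
 N_k-\tilde N_k=\Delta_kZ_k^{-1}\tilde R_k^t+(\Delta_kZ_k^{-1}R_k^t)^t
\]
has norm $\lesssim\delta$. With \eqref{eq:Factor} and \eqref{eq:Phi}, we conclude that
$\|(\tilde B_J-B_J)f\|_\beta\lesssim\delta\|f\|_{-1,J}$. Since
$\|Z_Jx\|_{-1,J}\leq\|x\|_\beta$, this gives $\|\tilde E_J-E_J\|_\beta\lesssim\delta$.

{\em Step 4: the powers.} Let $\tilde\rho=(1+\rho_*)/2$. By \eqref{eq:Resolvent}, the
resolvent $(\mu-E_J)^{-1}=\mu^{-1}(I+(\mu-E_J)^{-1}E_J)$ is uniformly bounded for
$|\mu|\geq\tilde\rho$. If $\delta_*$ is small, a Neumann series shows the same for
$(\mu-\tilde E_J)^{-1}$. Cauchy's formula on $|\mu|=\tilde\rho$ finishes the proof.
\end{proof}

A fixed number of standard inner iterations achieves \eqref{eq:Accuracy}. Define
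$W_j:V_j\to V_j$ by $\int_\Omega\Pi_j((W_jv)\bar w)\,dx=(v,w)$ for all $w\in V_j$, and let
\[
 C_k=\sum_{j=\min(j_*,k)}^k\kappa_j^{-1}W_jQ_j,\qquad X_k=I-\omega C_kK_k.
\]
The operator $C_k$ is the preconditioner of \cite{BPX90}, truncated at level $j_*$.

\begin{lemma}\label{lem:Inner}
There are $\omega>0$, $s\in(0,\frac12)$ and $\vartheta\in(0,1)$, independent of $k$ and
$\beta$, such that for every $N\geq1$ the operators
\[
 G_k=I-(I-W_k)^N,\qquad L_k^{-1}=(I-X_k^N)K_k^{-1}
\]
are symmetric positive definite and satisfy \eqref{eq:Accuracy} with
$\delta=\vartheta^N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Mass}, $W_j$ is symmetric with spectrum in $[\frac1{d+2},1]$. This
settles the claim for $G_k$. For $\theta>0$, \eqref{eq:kappa} and the relation
$\kappa_j\approx\kappa_{j_*}$ for $j\leq j_*$ give
\[
 \sum_{j=\min(j_*,k)}^k\kappa_j^{-\theta}\|Q_jf\|^2\approx\|\Lambda^{-\theta/2}f\|^2
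 \qquad\forall\,f\in V_k.
\]
The case $\theta=1$ and Lemma~\ref{lem:Scale} show that $C_k\approx K_k^{-1}$. So we can
fix $\omega$ and $q\in(0,1)$ such that $X_k$, which is self-adjoint with respect to
$(\cdot,\cdot)_\beta$, has its spectrum in $[0,q]$. In particular $L_k$ is symmetric
positive definite.

The cases $\theta=\frac34$ and $\theta=\frac54$ give
$|(C_kf,g)|\lesssim\|\Lambda^{-3/8}f\|\|\Lambda^{-5/8}g\|$. By Lemma~\ref{lem:Scale},
$\|C_kf\|_{5/4,k}\lesssim\|f\|_{-3/4,k}$, so the norm of $X_k$ in $\|\cdot\|_{5/4,k}$ is at
most a constant $C$. By interpolation, its norm in $\|\cdot\|_{1+s,k}$ is at most
$q^{1-4s}C^{4s}$, which is less than $1$ for small $s>0$.
\end{proof}

These operators are realized by $N$ preconditioned Richardson steps, which need only
the moments of the argument against the nodal basis. In \eqref{eq:Pre} and
\eqref{eq:Post} those moments come from sparse matrix-vector products. Hence, for
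$m=1$ and a sufficiently large $N$ independent of $J$ and $\beta$, the $V$-cycle
converges uniformly at a cost of $O(\dim V_J)$ operations per cycle.

\section{The $W$-Cycle under the Original Hypotheses}\label{sec:Original}
We now consider the smoothers of Remark~\ref{rem:BLS} with the damping rules of
\cite{BLS}. The first result is a routine consequence of Lemma~\ref{lem:Approx}. It is
an energy norm counterpart of \cite{TZ13}.

\begin{proposition}\label{prop:W}
Theorem~{\rm5.5} of \cite{BLS} holds on every bounded Lipschitz polygon or polyhedron
with $m^{-\alpha}$ in place of $m^{-1}$. In particular, there is an $m_*$ independent
of the level and $\beta$ such that the symmetric $W$-cycle has contraction number
$\lesssim m^{-\alpha}$ for $m\geq m_*$. Here the constants also depend on those in
$(L_kv,v)\approx\|v\|_\beta^2$ and on $C_\dag$.
\end{proposition}
\begin{proof}
Let $\tilde R_k$ be the error propagation operator of $m$ post-smoothing steps, and
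let $P^b_{k-1}$ be the Galerkin projection for $b$. The proof in \cite{BLS} uses
convexity only to show, in its Lemma~5.3, that
$\|\tilde R_k(I-P_{k-1}^b)\|_\beta\lesssim m^{-1/2}$ when $\kappa_k\geq2$.

The mesh-dependent norms of \cite{BLS} are equivalent to $\|\cdot\|_{\theta,k}$ for
$\theta=0,1$, and by interpolation for $0\leq\theta\leq1$. Thus \cite[Lemma~4.2]{BLS}
states that $\|\tilde R_kw\|_\beta\lesssim(\kappa_k/m)^{\alpha/2}\|w\|_{1-\alpha,k}$ when
$\kappa_k\geq2$. With \eqref{eq:Approx1} and \eqref{eq:b}, we get
$\|\tilde R_k(I-P_{k-1}^b)\|_\beta\lesssim m^{-\alpha/2}$. The remaining arguments of
\cite[Section~5]{BLS} apply with this exponent.
\end{proof}

The threshold, in contrast, cannot be chosen independently of the preconditioner.

\begin{proposition}\label{prop:Counter}
Let $\Omega$ be the unit square, let $\cT_0$ be obtained by drawing both diagonals,
and let $m\geq1$. There are operators $L_k$ with $(L_kv,v)\approx\|v\|_\beta^2$, where
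the constants depend on $m$ but not on $k$ or $\beta$, and damping factors obeying
the rules of \cite{BLS}, such that the symmetric $V$-cycle and $W$-cycle of
\cite{BLS} with $m$ smoothing steps diverge on level $1$ for all sufficiently large
$\beta$.
\end{proposition}
\begin{proof}
On level $1$ both cycles are the two-grid method. Let $\mathsf A$ and $\mathsf M$ be the
$5\times5$ stiffness and mass matrices of $V_1$. The matrix $\mathsf A$ has diagonal
entries $4$, entries $-1$ between the center and the other four vertices, and zeros
elsewhere. Its eigenvalues are $2,4,4,4,6$.

Let $\mathsf P$ be the $\mathsf A$-orthogonal projection onto $V_0$. Its kernel has
dimension $4$, so it contains a real Euclidean unit vector $w$ that is not an
eigenvector of $\mathsf A$. Then $w'=\mathsf Aw-(w^T\mathsf Aw)w\neq0$. For $t>0$ and
$0\leq\eta<\frac12$ put
\[
 g=\frac{w+tw'}{|w+tw'|},\qquad\mathsf T=\tfrac12(I-gg^T)+\eta gg^T,\qquad
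 \mathsf R=(I-\mathsf T)^m.
\]
For $\eta=0$ we have $\mathsf Rw=w+(1-2^{-m})tw'+O(t^2)$, and hence
\[
 |\mathsf Rw|_{\mathsf A}^2=|w|_{\mathsf A}^2+2(1-2^{-m})t|w'|^2+O(t^2).
\]
We can therefore fix $t>0$, and then $\eta>0$, such that
$\|\mathsf R(I-\mathsf P)\|_{\mathsf A}>1$.

Let $C_\dag$ be admissible in the rule $\lambda_k=(C_\dag\kappa_k)^{-1}$ of \cite{BLS} for
the choice $L_k=K_k$. We keep that choice except when $k=1$ and $\eps$ is large. In
that case we let the form $(L_1\cdot,\cdot)$ have the matrix
$\mathsf L=\eps C_\dag^{-1}\mathsf A\mathsf T^{-1}\mathsf A$, which is equivalent to
$\eps\mathsf A+\mathsf M$ uniformly for $\eps\geq1$. With $\mathsf Z=\eps\mathsf A+i\mathsf M$ we
have, as $\eps\to\infty$,
\[
 \lambda_1h_1^{-2}\mathsf Z^*\mathsf L^{-1}\mathsf Z\to\mathsf T,\qquad
 \lambda_1h_1^{-2}\mathsf L^{-1}\mathsf Z^*\mathsf Z\to\mathsf A^{-1}\mathsf T\mathsf A.
\]
Since $\mathsf T\leq\frac12I$, the constant $C_\dag$ remains admissible for large $\eps$.
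The two-grid matrix tends to $\mathsf R(I-\mathsf P)\mathsf A^{-1}\mathsf R\mathsf A$. As
$\mathsf A^{-1}\mathsf R\mathsf A$ is the $\mathsf A$-adjoint of $\mathsf R$, this limit has
spectral radius $\|\mathsf R(I-\mathsf P)\|_{\mathsf A}^2>1$.
\end{proof}

\section{Concluding Remarks}\label{sec:End}
For commuting smoothers, the convergence of the symmetric $V$-cycle for
\eqref{eq:KKT} is determined by a positive definite problem. This yields uniform
convergence with one smoothing step and without convexity. By
Remark~\ref{rem:General}, a bound for $c_J$ in the case of another symmetric state
equation or another nested hierarchy carries over at once to the corresponding
optimality system.

Three questions are not settled here. First, our one-step results do not cover the
combination used for the computations in \cite{BLS}, namely the nodal inner product
together with the consistent mass matrix. Proposition~\ref{prop:Counter} shows that a
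result for that combination must restrict $L_k$ beyond spectral equivalence. Second,
Lemma~\ref{lem:Identity} relies on a single coarse grid call per level, so it gives no
one-step result for the $W$-cycle. Third, the complex form in Section~\ref{sec:FEM} is
not available for the state equations with convection treated in \cite{BLS20,Liu}.

\begin{thebibliography}{99}
\bibitem{BBCW} Z.-Z. Bai, M. Benzi, F. Chen and Z.-Q. Wang, Preconditioned MHSS
iteration methods for a class of block two-by-two linear systems with applications to
distributed control problems, {\em IMA J. Numer. Anal.} 33 (2013), 343--369.
\bibitem{BY} F. Bornemann and H. Yserentant, A basic norm equivalence for the theory of
multilevel methods, {\em Numer. Math.} 64 (1993), 455--476.
\bibitem{BKK} A. Borz\`\i, K. Kunisch and D.Y. Kwak, Accuracy and convergence properties
of the finite difference multigrid solution of an optimal control optimality system,
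{\em SIAM J. Control Optim.} 41 (2003), 1477--1497.
\bibitem{BH} D. Braess and W. Hackbusch, A new convergence proof for the multigrid method
including the $V$-cycle, {\em SIAM J. Numer. Anal.} 20 (1983), 967--975.
\bibitem{BKP} J.H. Bramble, D.Y. Kwak and J.E. Pasciak, Uniform convergence of multigrid
$V$-cycle iterations for indefinite and nonsymmetric problems,
{\em SIAM J. Numer. Anal.} 31 (1994), 1746--1763.
\bibitem{BP} J.H. Bramble and J.E. Pasciak, New estimates for multilevel algorithms
including the $V$-cycle, {\em Math. Comp.} 60 (1993), 447--471.
\bibitem{BPX90} J.H. Bramble, J.E. Pasciak and J. Xu, Parallel multilevel
preconditioners, {\em Math. Comp.} 55 (1990), 1--22.
\bibitem{BPX91} J.H. Bramble, J.E. Pasciak and J. Xu, The analysis of multigrid algorithms
with nonnested spaces or noninherited quadratic forms, {\em Math. Comp.} 56 (1991), 1--34.
\bibitem{Brenner} S.C. Brenner, Convergence of the multigrid $V$-cycle algorithm for
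second-order boundary value problems without full elliptic regularity,
{\em Math. Comp.} 71 (2002), 507--525.
\bibitem{BLS} S.C. Brenner, S. Liu and L.-Y. Sung, Multigrid methods for saddle point
problems: Karush-Kuhn-Tucker systems, arXiv:1811.12434 (2018).
\bibitem{BLS20} S.C. Brenner, S. Liu and L.-Y. Sung, Multigrid methods for saddle point
problems: Optimality systems, {\em J. Comput. Appl. Math.} 372 (2020), 112733.
\bibitem{Dauge} M. Dauge, {\em Elliptic Boundary Value Problems on Corner Domains},
Lecture Notes in Math. 1341, Springer, 1988.
\bibitem{Grisvard} P. Grisvard, {\em Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{Higham} N.J. Higham, Factorizing complex symmetric matrices with positive
definite real and imaginary parts, {\em Math. Comp.} 67 (1998), 1591--1599.
\bibitem{Liu} S. Liu, Robust multigrid methods for discontinuous Galerkin discretizations
of an elliptic optimal control problem, arXiv:2305.06317 (2023).
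\bibitem{NR} R. Nabben and L. Rooch, Norm-based convergence bounds for nonsymmetric
algebraic $V$-cycle multigrid methods, arXiv:2604.21815 (2026).
\bibitem{Notay} Y. Notay, Analysis of two-grid methods: The nonnormal case,
{\em Math. Comp.} 89 (2020), 807--827.
\bibitem{Oswald} P. Oswald, {\em Multilevel Finite Element Approximation}, Teubner, 1994.
\bibitem{SSZ} J. Sch\"oberl, R. Simon and W. Zulehner, A robust multigrid method for
elliptic optimal control problems, {\em SIAM J. Numer. Anal.} 49 (2011), 1482--1503.
\bibitem{TZ11} S. Takacs and W. Zulehner, Convergence analysis of multigrid methods with
collective point smoothers for optimal control problems,
{\em Comput. Vis. Sci.} 14 (2011), 131--141.
\bibitem{TZ13} S. Takacs and W. Zulehner, Convergence analysis of all-at-once multigrid
methods for elliptic control problems under partial elliptic regularity,
{\em SIAM J. Numer. Anal.} 51 (2013), 1853--1874.
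\bibitem{Tr} F. Tr\"oltzsch, {\em Optimal Control of Partial Differential Equations},
Amer. Math. Soc., 2010.
\bibitem{Xu} J. Xu, Iterative methods by space decomposition and subspace correction,
{\em SIAM Rev.} 34 (1992), 581--613.
\bibitem{XZ} J. Xu and L. Zikatanov, The method of alternating projections and the method
of subspace corrections in Hilbert space, {\em J. Amer. Math. Soc.} 15 (2002), 573--597.
\end{thebibliography}
\end{document}
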